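\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\fM}{\mathfrak M}\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\cl}{\operatorname{cl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Universal codes for compound and jammed quantum multiple-access channels:
the classical--quantum--entanglement capacity region for any number of senders}
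\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-dimensional quantum multiple-access channels with any number of
senders. The channel is an unknown member of an arbitrary set, about which each
sender may have partial information, and a jammer may feed an entangled state
into an additional finite-dimensional input. Every sender transmits classical and
quantum information and shares a limited amount of entanglement with the receiver.
We give a multi-letter characterization of the capacity region. Without a jammer
it is achieved by deterministic codes. With a jammer it is achieved with
independent sender--receiver keys of logarithmic length, and for codes without
entanglement we also determine the keyless region. This extends the theorem of
Boche, Jan\ss en and Saeedinaeeni on one classical and one quantum sender. In their
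setting we prove the pentagon formula which they proposed. We deduce single-letter
capacity regions for a class of compound channels, including channels for which
their rectangle formula needs unbounded blocklength.
\end{abstract}

\section{Introduction}

Users of a shared transmission line disturb each other, and they seldom know the
noise on the line exactly. They may also want different things from it. One user
sends bits, another sends qubits, and a third sends both with the help of stored
entanglement. A coding theorem for such a system has to handle the interference,
the uncertainty and the mixture of tasks together.

The basic model is the multiple-access channel (MAC). Its classical capacity
region is due to Ahlswede \cite{Ah73} and Liao \cite{Liao}. For a known quantum MAC
(QMAC), classical messages were treated by Winter \cite{Wi01} and quantum messages
by Yard, Hayden and Devetak \cite{YHD}. In the \emph{compound} QMAC the users know
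only a set which contains the channel. Boche, Jan\ss en and Saeedinaeeni \cite{BJS}
determined its capacity region for two senders, one classical and one quantum, as a
regularized union of rectangles. They left four questions open: more senders with
fully quantum coding, channel state information (CSI), jamming, and whether the
rectangles can be replaced by pentagons.

We answer these questions with one coding theorem. It allows $k$ senders, each with
a classical rate $R_i$, a quantum rate $Q_i$, an entanglement rate $E_i$ and its own
CSI, and it allows a quantum jammer. All systems are finite-dimensional, and the
general formula is multi-letter, as in \cite{BJS}. Against a jammer, each sender
shares a short key with the receiver. A second theorem gives the region when there
are neither keys nor entanglement.

The codes of \cite{BJS} decode the senders successively, which reaches a corner of a
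rate polytope. Under channel uncertainty the corners move with the channel, and
time sharing between decoding orders need not fill the intersection of the
polytopes. We therefore decode all classical and quantum messages at once.

\paragraph{Outline}
Section \ref{sec:def} contains the definitions and the results, Theorems
\ref{thm:main} and \ref{thm:keyless} and Corollary \ref{cor:pent}. In Section
\ref{sec:codes} we construct the universal random codes. Section \ref{sec:inner}
derives the inner bounds from them, and Section \ref{sec:outer} proves the outer
bounds. Standard tools are collected in Appendix \ref{app:aux}, and the
single-letter regions are computed in Appendix \ref{app:ex}.

\paragraph{Related work}
The closest results after \cite{BJS} each concern one kind of message. Hayashi and
Cai \cite{HC} found the pentagon formula for compound MACs with two classical inputs
and a quantum output. Colomer and Winter \cite{CW} obtained achievable rates for
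quantum messages over compound QMACs with many senders. For a known channel and two
senders, mixed tasks and the pentagon are discussed in \cite{YHD}. For one sender,
the three-resource trade-off of a known channel is due to Hsieh and Wilde \cite{HW},
bits and qubits under channel uncertainty were treated in \cite{BJS2},
channel-independent quantum codes in \cite{RGL}, and quantum jammers in
\cite{BDNW,Bel}. Jammed MACs with classical inputs were studied in \cite{Jahn,DWH},
and our CSI model follows the classical one in \cite{WBBJ}. To our knowledge, none
of the earlier results gives the pentagon formula proposed in \cite{BJS} or the
three-resource region of a compound QMAC.

Several ideas in the proof are borrowed. Expanding a product of random maps into
centered terms, and truncating each term separately, is the telescoping method of
\cite{CW,CGB}. It avoids simultaneous typicality, which fails in general \cite{Col}.
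Quantum codes made from matrices with independent entries appear in \cite{HSW}, and
the blockwise treatment of a mixture of channels is from \cite{BBN}. Against the
jammer we use Ahlswede's robustification and elimination techniques, see
\cite{Ah78,Jahn}, in the quantum form of \cite{BDNW}. What we add is a code ensemble
and an expansion, with three types of term per sender, which handle classical
messages, quantum messages, entanglement and CSI together.

\section{Notation and conventions}

Hilbert spaces are finite-dimensional, and $\log$ has base $2$. We write $\cS(\cH)$
for the states on $\cH$. A channel is a completely positive trace preserving map.
Maximally mixed states are denoted by $\pi$, maximally entangled states by $\Phi$,
and identity maps are often omitted. We use the von Neumann entropy $S$, the mutual
information $I$, their conditional versions, and the coherent information
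$I_c(A\rangle B)=-S(A|B)$. We put $x^+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$.

A subscript $\alpha\subset[k]$ denotes a sum for rates and entropies
($R_\alpha=\sum_{i\in\alpha}R_i$), a product for dimensions
($M_\alpha=\prod_{i\in\alpha}M_i$), and the joint system for systems. On dimensions
and systems we drop the subscript $[k]$. The complement of $\alpha$ is $\alpha^c$,
and $\subset$ allows equality.

\section{Basic definitions and main result}\label{sec:def}

\subsection{Compound QMAC with state information and a jammer}

Let $\fM=\{\cM_s\}_{s\in S}$ be an arbitrary nonempty family of channels from
$A_1\cdots A_kJ$ to $C$. Sender $i$ controls $A_i$, and the jammer controls $J$. On a
block of length $n$ the senders face the channel
\[
 \cM^n_{s,\sigma}(\rho):=\cM_s^{\otimes n}(\rho\otimes\sigma),
 \qquad s\in S,\quad \sigma\in\cS(\cH_J^{\otimes n}).
\]
Sender $i$ is told $t_i(s)$, where $t_i:S\to T_i$ is a fixed, arbitrary map. We write
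$t(s)=(t_1(s),\dots,t_k(s))$. The model of \cite{BJS} has $k=2$, $\dim\cH_J=1$ and
constant maps $t_i$.

Sender $i$ has a message $m_i\in[M_i]$ and a system $F_i$ of dimension $K_i$, which is
maximally entangled with a reference $F_i'$. It also holds a system $G_i$ of
dimension $L_i$, which is maximally entangled with a system $G_i'$ at the receiver.
We describe an encoding channel $F_iG_i\to A_i^n$ by its Choi state.

\begin{definition}[Codes]
An \emph{entanglement transmission (ET) code} of blocklength $n$ consists of
\begin{itemize}
\item independent random variables $\kappa=(\kappa_1,\dots,\kappa_k)$ with finitely
many values, the \emph{keys};
\item states $\rho_i^{m_i,t_i,\kappa_i}$ on $F_i'G_i'A_i^n$ whose marginal on
$F_i'G_i'$ is maximally mixed;
\item decoding channels $\cD^\kappa$ from $G'C^n$ to $\hat m\hat F$, where $\hat m$ is a
register for $m=(m_1,\dots,m_k)$ and $\hat F\simeq F$.
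\end{itemize}
In an \emph{entanglement generation (EG) code}, all $L_i$ equal $1$ and the condition
on the marginals is dropped. A code is \emph{deterministic} if its keys are constant.
\end{definition}

Thus $\kappa_i$ is known to sender $i$ and the receiver only. The senders share
nothing with each other. The error on a block channel $\cN$, with labels
$t=(t_1,\dots,t_k)$, is
\begin{equation}\label{eq:err}
 e_\kappa(\cN,t):=\frac1M\sum_m\tr\Big[\big(1-\proj m\otimes\Phi_{F'\hat F}\big)\,
 (\cD^\kappa\circ\cN)\Big(\bigotimes_i\rho_i^{m_i,t_i,\kappa_i}\Big)\Big].
\end{equation}
This is one minus the average fidelity used in \cite{BJS}. It is linear in $\cN$.

\begin{definition}[Achievable rates]
A point $(R,Q,E)\in[0,\infty)^{3k}$ is \emph{achievable} if for all
$\epsilon,\delta>0$ and all large $n$ there is an ET code with
\[
 \log M_i\ge n(R_i-\delta),\qquad \log K_i\ge n(Q_i-\delta),\qquad \log L_i\le nE_i
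 \qquad(i\in[k])
\]
and $\sup_{s,\sigma}\EE\,e_\kappa(\cM^n_{s,\sigma},t(s))\le\epsilon$. The set of
achievable points is the capacity region $CQE(\fM)$. Pairs $(R,Q)$ achievable with
EG codes are defined in the same way.
\end{definition}

In particular, $E_i=0$ means that sender $i$ has no entanglement at all.

\subsection{The capacity regions}

An \emph{ensemble} $\Psi$ of level $l$ specifies for each sender a distribution $p_i$
on a finite alphabet, a system $B_i$, and pure states $\psi_i^{x_i,t_i}$ on $B_iA_i^l$,
one for each letter $x_i$ and each $t_i\in T_i$. For a channel $\cN$ on $A^l$, whose
output we call $C$, put
\[
 \omega_{XBC}:=\sum_x\prod_ip_i(x_i)\,\proj x\otimes
 \cN\Big(\bigotimes_i\psi_i^{x_i,t_i}\Big).
\]
On this state we evaluate $h_i:=S(B_i|X_i)$ and, for $\alpha\subset\beta\subset[k]$,
\begin{align}
 f(\alpha,\beta)&:=I(X_\alpha;CB_{\beta^c}|X_{\alpha^c})
   +I_c(B_\beta\rangle CB_{\beta^c}X)\nonumber\\
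 &\phantom{:}=S(CB_{\beta^c}|X_{\alpha^c})-S(CB|X).\label{eq:f}
\end{align}
Let $\hat C(\cN,\Psi,t)$ be the polyhedron of all $(R,Q,E)\in[0,\infty)^{3k}$ with
\begin{equation}\label{eq:poly}
 R_\alpha+d_\alpha+Q_\beta-E_\beta\le f(\alpha,\beta)
 \quad\text{for all }\alpha\subset\beta\subset[k],
 \qquad\text{where } d_i:=(Q_i+E_i-h_i)^+.
\end{equation}
For $k=1$ these are the three inequalities of \cite{HW}.

\begin{theorem}\label{thm:main}
For every $k$, every family $\fM$ and all CSI maps,
\begin{equation}\label{eq:main}
 CQE(\fM)=\cl\Bigg(\bigcup_{l=1}^\infty\ \bigcup_{\Psi}\ \bigcap_{s\in S}\
 \bigcap_{\sigma\in\cS(\cH_J^{\otimes l})}
 \frac1l\,\hat C\big(\cM^l_{s,\sigma},\Psi,t(s)\big)\Bigg),
\end{equation}
where $\Psi$ runs over the ensembles of level $l$. Moreover:
\begin{enumerate}
\item If $\dim\cH_J=1$, deterministic codes suffice. In general, for each fixed
$\delta$, keys of $O(\log n)$ bits suffice.
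\item The region does not grow if the receiver is told $s$.
\item A pair $(R,Q)$ is achievable with EG codes if and only if
$(R,Q,0)\in CQE(\fM)$.
\end{enumerate}
\end{theorem}

When there are no keys, a jammer may silence some senders. Call sender $i$
\emph{audible} if there are $l$, states $\rho_i^{0,t_i},\rho_i^{1,t_i}$ on $A_i^l$ and
states $\rho_j^{t_j}$ on $A_j^l$ for $j\ne i$, such that the two sets
\[
 \mathcal O_b:=\Big\{\cM^l_{s,\sigma}\Big(\rho_i^{b,t_i(s)}\otimes
 \bigotimes_{j\ne i}\rho_j^{t_j(s)}\Big):\ s\in S,\
 \sigma\in\cS(\cH_J^{\otimes l})\Big\}\qquad(b=0,1)
\]
have positive trace distance from each other.

\begin{theorem}\label{thm:keyless}
Let $U$ be the set of audible senders. A point $(R,Q,0)$ is achievable with
deterministic ET codes if and only if $R_j=Q_j=0$ for all $j\notin U$ and
\[
 (R_i,Q_i,0)_{i\in U}\in\cl\Bigg(\bigcup_{l=1}^\infty\ \bigcup_{\Psi,\rho}\
 \bigcap_{s,\sigma}\frac1l\,\hat C\Big(\cM^l_{s,\sigma}\Big(\,\cdot\otimes
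 \bigotimes_{j\notin U}\rho_j^{t_j(s)}\Big),\Psi,t(s)\Big)\Bigg).
\]
Here $\Psi$ runs over the level-$l$ ensembles of the senders in $U$, and $\rho$ over
the families of states $\rho_j^{t_j}$ on $A_j^l$, $j\notin U$.
\end{theorem}

We now return to the model of \cite{BJS}. Sender $1$ has only a classical rate $R$,
sender $2$ has only a quantum rate $Q$, and there is no entanglement. For a
distribution $p$, states $V(x)$ on $A_1^l$ and a pure state $\psi$ on $BA_2^l$, consider
$\sum_xp(x)\proj x\otimes\cM_s^{\otimes l}(V(x)\otimes\psi)$. The main theorem of
\cite{BJS} states that the capacity region $CQ(\fM)$, for ET and for EG, is the
closure of the union over $l,p,V,\psi$ of the sets of nonnegative pairs with
\begin{equation}\label{eq:rect}
 lR\le I(X;C^l),\qquad lQ\le I_c(B\rangle C^lX)\qquad\text{for all }s.
\end{equation}

\begin{corollary}\label{cor:pent}
This characterization of $CQ(\fM)$ remains true if \eqref{eq:rect} is relaxed to
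\begin{equation}\label{eq:pent}
 lR\le I(X;BC^l),\quad lQ\le I_c(B\rangle C^lX),\quad
 l(R+Q)\le I(X;C^l)+I_c(B\rangle C^lX)\quad\text{for all }s.
\end{equation}
\end{corollary}

This is the description proposed in the last section of \cite{BJS}. Appendix
\ref{app:ex} gives a class of compound channels for which \eqref{eq:pent} is exact at
$l=1$. Within that class, any fixed truncation of \eqref{eq:rect} can miss the
capacity region by arbitrarily many bits.

\section{Universal random codes for simultaneous transmission}\label{sec:codes}

In this section there is no jammer. Given rates, call a pair $\alpha\subset\beta$
\emph{active} if $R_\alpha+Q_\beta>0$. Our codes need only the active inequalities
in \eqref{eq:poly}. This matters when some rates vanish, because lowering $R$ and $Q$
creates no slack in the other inequalities.

\begin{proposition}\label{prop:codes}
Fix the systems $A_i$ and $C$, an ensemble $\Psi$ of level $1$ with finite label sets
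$T_i$, a point $(R,Q,E)$ and $\delta>0$. Let $\Theta$ be the set of all pairs
$(\cN,t)$ for which every active inequality in \eqref{eq:poly} holds with slack at
least $\delta$. There is $c>0$ such that for all large $n$ there is an ET code with
$M_i=\lfloor2^{nR_i}\rfloor$, $K_i=\lfloor2^{nQ_i}\rfloor$,
$L_i=\lfloor2^{nE_i}\rfloor$ and the following properties.
\begin{enumerate}
\item $\EE\sup_{(\cN,t)\in\Theta}e_\kappa(\cN^{\otimes n},t)\le2^{-cn}$.
\item The permutations $g$ of $[n]$ act on the values of each key and preserve its
distribution. Replacing $\kappa_i$ by $g\kappa_i$ permutes the $n$ channel inputs of
sender $i$ by $g$.
\end{enumerate}
\end{proposition}

The code does not depend on a prescribed set of channels. It works for every channel
which supports the rates with slack $\delta$ on the given ensemble.

The proof occupies the rest of this section. We may assume that $\Theta$ is not
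empty. Put $\eta:=\delta/(k+3)$. Every channel $A\to C$ has a Stinespring isometry
with a fixed environment $Z$. Let $\epsilon_n$ be the exponentially small bound of
Lemma \ref{lem:typ} for the deviation $\eta/2$ and the dimension of $BCZ$.

\subsection{The encoders}

A \emph{random code matrix} from $\cH$ to $\mathbb C^K\otimes\mathbb C^L$ has
independent entries, each uniform on $\{\pm1,\pm\mathrm i\}/\sqrt{KL}$.

\begin{lemma}\label{lem:mom}
Let $\Gamma,\Gamma'$ be random code matrices which are either independent or equal.
Put $\Lambda(O):=\tr_{\mathbb C^L}\Gamma O\Gamma'^*$ and $\Delta:=\Lambda-\EE\Lambda$.
Then $\EE\,\Gamma^*\Gamma=1$. The mean $\EE\Lambda$ is $0$ in the first case and
$\bar\Lambda:O\mapsto\pi\tr O$ in the second. For every operator $O$ on $\cH$ and an
auxiliary system,
\[
 \EE\|(\Delta\otimes\id)(O)\|_2^2\le\|O\|_2^2/L .
\]
\end{lemma}

\begin{proof}
The means are immediate. The $(u,u')$ block of $(\Delta\otimes\id)(O)$ is
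\[
 \sum_{j,b,b'}\Big(\Gamma_{uj,b}\overline{\Gamma'_{u'j,b'}}
 -\EE\,\Gamma_{uj,b}\overline{\Gamma'_{u'j,b'}}\Big)O_{bb'} .
\]
The entries have constant modulus, and both they and their squares have mean zero.
Hence the coefficients belonging to different $(j,b,b')$ are orthogonal, and each has
second moment at most $(KL)^{-2}$. Summing over $u,u',j$ gives the factor
$K^2L/(KL)^2=1/L$.
\end{proof}

The numbers $h_i$ and $d_i$ depend on $t_i$ but not on the channel. Put
$N_i(t_i):=\lceil2^{n(d_i+\eta)}\rceil$. For each index $\mu_i=(m_i,a_i)$ with
$m_i\in[M_i]$ and $1\le a_i\le\max_{t_i}N_i(t_i)$, draw independently
\begin{itemize}
\item a word $x_i(\mu_i)$ with distribution $p_i^{\otimes n}$, and
\item a random code matrix $\Gamma_i(\mu_i)$ from $B_i^n$, in a product basis, to
$F_i'G_i'$.
\end{itemize}
This collection is the key $\kappa_i$. The index $a_i$ will be private randomness of
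the sender.

Fix $i,m_i,t_i$ and drop the subscript $i$ for the moment. For a word $x$, let
$\psi^{x,t}$ be the corresponding product vector. Define
\[
 \tilde\rho:=\frac1N\sum_{a\le N}\Gamma(m,a)\,\proj{\psi^{x(m,a),t}}\,\Gamma(m,a)^*,
 \qquad\tau:=\tr_{A^n}\tilde\rho .
\]
Let $P$ be the support projection of $\tau$. With the inverse taken on the support,
the encoder is
\[
 \rho:=\frac1{KL}\Big(\tau^{-1/2}\tilde\rho\,\tau^{-1/2}+(1-P)\otimes\pi_{A^n}\Big).
\]
Its marginal on $F'G'$ is maximally mixed. A permutation $g$ acts on the key by
permuting the letters of every word and replacing every $\Gamma$ by $\Gamma U_g^*$,
where $U_g$ permutes the factors of $B^n$. This gives property 2.

We show that $\rho$ is close to $\tilde\rho$. Split the $B^n$-marginal of
$\psi^{x,t}$ into its spectral parts below and above $2^{-n(h-\eta/2)}$. The upper
part has expected trace at most $\epsilon_n$, so it contributes at most $2\epsilon_n$
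to $\EE\|\tau-\pi\|_1$. The lower part contributes an average of $N$ independent
centered terms on a space of dimension $KL$. We apply Lemma \ref{lem:mom} with
dimensions $(KL,1)$ and use $KL/N\le2^{n(h-\eta)}$. This gives
\[
 \EE\|\tau-\pi\|_1\le2\epsilon_n+\big(KL\,2^{-n(h-\eta/2)}/N\big)^{1/2}
 \le2\epsilon_n+2^{-n\eta/4}=:u_n .
\]
Let $\tilde\varphi$ purify $\tilde\rho$. A purification $\varphi$ of $\rho$ is
$(KL\tau)^{-1/2}\tilde\varphi$ plus a purification of the second summand, placed in an
orthogonal part of the purifying system. By Lemma \ref{lem:std}(a),
$\|\varphi-\tilde\varphi\|^2=\|\sqrt\tau-\sqrt\pi\|_2^2\le\|\tau-\pi\|_1$. We have
$\|\rho-\tilde\rho\|_1\le\|\varphi-\tilde\varphi\|(1+\|\tilde\varphi\|)$ and
$\EE\|\tilde\varphi\|^2=\EE\tr\tilde\rho=1$. So the Cauchy--Schwarz inequality yields
$\EE\|\rho-\tilde\rho\|_1\le2\sqrt{u_n}$. The senders are independent, and therefore,
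for all messages and labels,
\begin{equation}\label{eq:fix}
 \EE\Big\|\bigotimes_i\rho_i-\bigotimes_i\tilde\rho_i\Big\|_1\le2k\sqrt{u_n}.
\end{equation}

\subsection{The decoupling estimate}

Write $\mu=(\mu_i)_i=(m,a)$, $x(\mu)=(x_i(\mu_i))_i$ and
$\Gamma(\mu)=\bigotimes_i\Gamma_i(\mu_i)$. Let $v=(v^x)$ be a family of vectors on
$B^nC^nZ^n$, indexed by $k$-tuples of words. Put $\|v\|^2:=\EE_x\|v^x\|^2$, where $x$
has distribution $\bigotimes_ip_i^{\otimes n}$. With $N_i=N_i(t_i)$, define
\[
 \Omega_t[v]:=(MN)^{-1/2}\sum_{\mu:\ a_i\le N_i\ \forall i}
 \ket\mu\otimes\Gamma(\mu)v^{x(\mu)} .
\]
By Lemma \ref{lem:mom}, $\EE\|\Omega_t[v]\|^2=\|v\|^2$.

Take a second family $w$ and second labels $t'$, with numbers $N_i'$, and consider
\[
 \zeta[v,w]:=\tr_{G'C^n}\ket{\Omega_t[v]}\bra{\Omega_{t'}[w]} .
\]
Let $\Lambda_i,\Delta_i,\bar\Lambda_i$ be the maps of Lemma \ref{lem:mom} for the
matrices $\Gamma_i(\mu_i)$ and $\Gamma_i(\mu_i')$. Then $\Lambda_i=\Delta_i$ if
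$\mu_i\ne\mu_i'$, and $\Lambda_i=\Delta_i+\bar\Lambda_i$ otherwise. Expanding
$\bigotimes_i\Lambda_i$ gives
\begin{equation}\label{eq:expand}
 \zeta[v,w]=\sum_{\alpha\subset\beta\subset[k]}\zeta_{\alpha,\beta}[v,w].
\end{equation}
Here the $(\mu,\mu')$ entry of $\zeta_{\alpha,\beta}[v,w]$ vanishes unless
$\{i:\mu_i\ne\mu_i'\}=\alpha$. In that case, for $\mu$ and $\mu'$ in their ranges, it is
\begin{equation}\label{eq:entry}
 \frac1{M\sqrt{NN'}}\ \pi_{F'_{\beta^c}}\otimes
 \Big(\bigotimes_{i\in\beta}\Delta_i\Big)
 \Big(\tr_{C^nB^n_{\beta^c}}\ket{v^{x(\mu)}}\bra{w^{x(\mu')}}\Big).
\end{equation}

For $\theta=(\cN,t)$, let $\omega_\theta^x$ be the unit vector obtained by applying $n$
copies of the Stinespring isometry of $\cN$ to $\bigotimes_i\psi_i^{x_i,t_i}$.

\begin{lemma}\label{lem:dec}
For $\theta=(\cN,t)$ and $\theta'=(\cN',t')$ in $\Theta$, and every active pair
$\alpha\subset\beta$,
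\[
 \EE\|\zeta_{\alpha,\beta}[\omega_\theta,\omega_{\theta'}]\|_1
 \le2^k\big(\sqrt{2\epsilon_n}+2^{-n\eta/2}\big)=:b_n .
\]
\end{lemma}

\begin{proof}
We first show that for all families $v,w$,
\begin{equation}\label{eq:cont}
 \EE\|\zeta_{\alpha,\beta}[v,w]\|_1\le2^k\|v\|\,\|w\| .
\end{equation}
Let $\mathcal Z_i$ dephase the register $\mu_i$, and let $\EE_i$ average over the
matrices of sender $i$. The operator $\zeta_{\alpha,\beta}$ arises from $\zeta$ by
applying $\id-\mathcal Z_i$ for $i\in\alpha$, $(\id-\EE_i)\mathcal Z_i$ for
$i\in\beta\setminus\alpha$, and $\EE_i\mathcal Z_i$ for $i\notin\beta$. Both
$\mathcal Z_i$ and $\EE_i$ are contractions for the norm $\EE\|\cdot\|_1$. Also
$\EE\|\zeta[v,w]\|_1\le\|v\|\|w\|$ by Cauchy--Schwarz. This proves \eqref{eq:cont}.

Next we truncate $\omega_\theta$ in a way that depends on $(\alpha,\beta)$. With the
single-letter entropies of $\theta$, put
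\[
 D:=2^{n(S(Z|X)+\eta)},\qquad\lambda:=2^{-n(S(CB_{\beta^c}|X_{\alpha^c})-\eta)} .
\]
Given $X$, the state on $BCZ$ is pure. So $S(Z|X)=S(CB|X)$, and by \eqref{eq:f},
$D\lambda=2^{-n(f(\alpha,\beta)-2\eta)}$.

Let $P_1^x$ project onto the eigenvalues $\ge1/D$ of the $Z^n$-marginal of
$\omega_\theta^x$. Its rank is at most $D$. Average the $C^nB^n_{\beta^c}$-marginal of
$\omega_\theta^x$ over $x_\alpha$, and let $P_2^{x_{\alpha^c}}$ project onto the
eigenvalues $\le\lambda$ of the resulting product state. The two projections act on
different systems. For $v^x:=P_1^xP_2^{x_{\alpha^c}}\omega_\theta^x$ we therefore have,
using Lemma \ref{lem:typ} for the first bound,
\begin{equation}\label{eq:trunc}
 \|\omega_\theta-v\|^2\le2\epsilon_n,\qquad
 \EE_{x_\alpha}\tr_{B_\beta^nZ^n}\proj{v^x}\le\lambda\,1
 \quad\text{for all }x_{\alpha^c}.
\end{equation}
Put $w:=\omega_{\theta'}$. By \eqref{eq:cont} and linearity in $v$, it remains to prove
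$\EE\|\zeta_{\alpha,\beta}[v,w]\|_1\le2^k2^{-n\eta/2}$.

Omit the factor $\pi_{F'_{\beta^c}}$, which does not affect the trace norm. The
remaining operator is block diagonal in $\mu_{\alpha^c}$. The number of blocks is
\[
 M_{\alpha^c}\prod_{i\notin\alpha}\min\{N_i,N_i'\}
 \le M_{\alpha^c}\sqrt{N_{\alpha^c}N'_{\alpha^c}}=:W .
\]
The entries in row $\mu$ have their range in the tensor product of $F'_\beta$ and the
range of $P_1^{x(\mu)}$. Hence each block has rank at most $M_\alpha N_\alpha K_\beta D$.

For an entry \eqref{eq:entry}, write $x=x(\mu)$ and $x'=x(\mu')$. Then
\[
 \big\|\tr_{C^nB^n_{\beta^c}}\ket{v^x}\bra{w^{x'}}\big\|_2^2
 =\tr\Big[\big(\tr_{B^n_\beta Z^n}\proj{v^x}\big)
 \big(\tr_{B^n_\beta Z^n}\proj{w^{x'}}\big)\Big].
\]
The words $x_\alpha$, $x'_\alpha$ and $x_{\alpha^c}=x'_{\alpha^c}$ are independent. By
\eqref{eq:trunc}, the expectation of this quantity is at most $\lambda$. The matrices
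are independent of the words and across senders, so Lemma \ref{lem:mom} contributes a
factor $1/L_\beta$. A block has at most $M_\alpha^2N_\alpha N'_\alpha$ entries. Its
expected squared Hilbert--Schmidt norm is thus at most $\lambda/(L_\beta W^2)$.

Now use $\|O\|_1\le\sqrt{\operatorname{rank}O}\,\|O\|_2$ and Jensen's inequality, and
sum over the blocks:
\[
 \EE\|\zeta_{\alpha,\beta}[v,w]\|_1
 \le\Big(\frac{M_\alpha N_\alpha K_\beta D\lambda}{L_\beta}\Big)^{1/2}
 \le2^k\,2^{\frac n2(R_\alpha+d_\alpha+Q_\beta-E_\beta-f(\alpha,\beta)+(k+2)\eta)} .
\]
The factor $2^k$ accounts for the rounding of $N_i$ and $L_i$. The pair is active, so
the exponent is at most $\frac n2(-\delta+(k+2)\eta)=-n\eta/2$.
\end{proof}

\subsection{The decoder}

\begin{proof}[Proof of Proposition \ref{prop:codes}]
The maps $\cN^{\otimes n}$ are symmetric tensors over a real space of fixed dimension,
so their span has dimension polynomial in $n$. Apply Lemma \ref{lem:span} separately
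for each of the finitely many $t$. We obtain $\theta_\nu=(\cN_\nu,t^\nu)\in\Theta$,
$\nu\in[r]$, with $r$ polynomial in $n$, such that every code satisfies
\begin{equation}\label{eq:span}
 \sup_{(\cN,t)\in\Theta}e_\kappa(\cN^{\otimes n},t)
 \le2\sum_{\nu=1}^re_\kappa(\cN_\nu^{\otimes n},t^\nu).
\end{equation}
Put
\[
 \Omega:=r^{-1/2}\sum_\nu\ket\nu\otimes\Omega_{t^\nu}[\omega_{\theta_\nu}],
 \qquad\zeta:=\tr_{G'C^n}\proj\Omega .
\]
Let $\cP$ dephase the register $m$ and completely depolarize $F'$. It is an average of
unitary conjugations, so it contracts the trace norm.

If $(\alpha,\beta)$ is not active, then $M_\alpha=K_\beta=1$. By \eqref{eq:entry},
$\zeta_{\alpha,\beta}$ is then diagonal in $m$ and maximally mixed on $F'$, so $\cP$
fixes it. Apply \eqref{eq:expand} and Lemma \ref{lem:dec} to each of the $r^2$ blocks
of $\zeta$. This gives
\begin{equation}\label{eq:decoupled}
 \EE\|\zeta-\cP(\zeta)\|_1\le2\cdot3^k\,r\,b_n .
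\end{equation}

Fix the keys. We have $\cP(\zeta)=\sum_m\proj m\otimes\pi_{F'}\otimes\xi_m$ with
positive operators $\xi_m$ on the registers $\nu,a,Z^n$. This operator has a
purification
\[
 \Xi=\sum_m\ket m\ket m_{\hat m}\ket\Phi_{F'\hat F}\ket{\xi_m},
\]
where $\ket{\xi_m}$ purifies $\xi_m$ on a sufficiently large system $Y$. The
projection $\Pi:=\sum_m\proj m\otimes\proj m_{\hat m}\otimes\Phi_{F'\hat F}$ fixes $\Xi$.
By Lemma \ref{lem:std}(a) there is an isometry $V:G'C^n\to\hat m\hat FY$ with
\[
 \|(1-\Pi)V\Omega\|^2\le\|V\Omega-\Xi\|^2\le\|\zeta-\cP(\zeta)\|_1 .
\]
Define $\cD^\kappa:=\tr_YV(\cdot)V^*$. The left-hand side is the average over $\nu$ of
the errors \eqref{eq:err} at $(\cN_\nu^{\otimes n},t^\nu)$, computed with
$\tilde\rho_i$ in place of $\rho_i$. Combining \eqref{eq:fix}, \eqref{eq:span} and
\eqref{eq:decoupled}, we find
\[
 \EE\sup_{(\cN,t)\in\Theta}e_\kappa(\cN^{\otimes n},t)
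 \le4\cdot3^kr^2b_n+4kr\sqrt{u_n}.
\]
Since $r$ is polynomial and $b_n,u_n$ decay exponentially, property 1 follows.
\end{proof}

\section{Proofs}

\subsection{Inner bounds to the capacity regions}\label{sec:inner}

\begin{proposition}\label{prop:inner}
Every point on the right-hand side of \eqref{eq:main} is achievable, with keys as in
item 1 of Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
\emph{Creating slack.} Let $(R,Q,E)$ be such a point and let $\delta>0$. Choose $l$ and
$\Psi$ whose intersection in \eqref{eq:main} contains a point within $\delta/(10k)$ of
it in every coordinate. Then $l(R,Q,E)$ violates the inequalities \eqref{eq:poly} by
at most $l\delta/2$, for all $s$ and $\sigma$.

Put $R_i':=(R_i-\delta)^+$ and $Q_i':=(Q_i-\delta)^+$. If a pair is active for
$(R',Q')$, then one of its rates has been lowered by $\delta$, and no $d_i$ has
increased. Hence $l(R',Q',E)$ satisfies its active inequalities with slack $l\delta/2$.

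The tuples $(\psi_i^{x_i,t_i})_{x_i}$ lie in a compact set. The entropies are continuous
in them, uniformly in the channel. Rounding the tuples to a finite net, we may assume
that the sets $T_i$ are finite and that the slack is $l\delta/4$.

We regard $l$ channel uses as one, and discard fewer than $l$ uses at the end of a
block. We may thus assume $l=1$. Proposition \ref{prop:codes} now provides a code with
rates $(R',Q',E)$ and expected error at most $2^{-cn}$ for every $s$ and every jammer
state of the form $\tau^{\otimes n}$.

\emph{Robustification.} Let $\mathcal U_g$ permute $n$ tensor factors by $g$. Keep the
encoders and use the decoder
\[
 \frac1{n!}\sum_g\cD^{g\kappa}\circ\mathcal U_g .
\]
Only the receiver draws $g$, so the senders need no common randomness. Permuting the
outputs by $g$ has the same effect as replacing $\kappa$ by $g\kappa$ and $\sigma$ by
$\mathcal U_g(\sigma)$. Moreover, $g\kappa$ has the same distribution as $\kappa$. So the
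expected error of the new code at $\sigma$ equals that of the old code at
$\frac1{n!}\sum_g\mathcal U_g(\sigma)$. By Lemma \ref{lem:std}(b) it is at most
\[
 \epsilon_n':=(n+1)^{(\dim\cH_J)^2}2^{-cn}.
\]

\emph{Shortening the keys.} Write the error of the new code as
$\tr\sigma O(\kappa,s)$, where $0\le O(\kappa,s)\le1$ acts on $J^n$. For fixed $t(s)$,
this operator is linear in $\cM_s^{\otimes n}$. As in \eqref{eq:span}, there are
$s_1,\dots,s_r$, with $r$ polynomial in $n$, such that for all $\kappa$ and $s$
\[
 O(\kappa,s)\le2r\,O(\kappa),\qquad O(\kappa):=\frac1r\sum_\nu O(\kappa,s_\nu).
\]
Here $0\le O(\kappa)\le1$ and $\|\EE O(\kappa)\|_\infty\le\epsilon_n'$.

Draw independent samples $\kappa_i^{(u)}$, $u\in\mathbb Z_q$, of each key. The average
of $O$ over all $q^k$ combinations is the average, over shifts $v_2,\dots,v_k$, of
\[
 \frac1q\sum_uO\big(\kappa_1^{(u)},\kappa_2^{(u+v_2)},\dots,\kappa_k^{(u+v_k)}\big).
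\]
Each of these sums has independent terms distributed as $O(\kappa)$. By Lemma
\ref{lem:std}(c) and the triangle inequality, for some choice of samples the full
average has norm at most $2\epsilon_n'+n\ln(\dim\cH_J)/q$.

Let the new key of sender $i$ be a uniform index of its $q$ samples. For all $s$ and
$\sigma$ the error is at most
\[
 2r\big(2\epsilon_n'+n\ln(\dim\cH_J)/q\big).
\]
This tends to zero for $q=rn^2$. If $\dim\cH_J=1$, it tends to zero exponentially for
$q=1$, that is, for a deterministic code.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:keyless}, direct part]
Given $\delta$, choose $l$, $\Psi$ and $\rho$ as in the first step above. The senders
outside $U$ input $\rho_j^{t_j(s)}$ in every group of $l$ uses. This defines a family of
jammed channels for the senders in $U$. The preceding proof gives a code for it with
no entanglement and with keys of $O(\log n)$ bits. Each sender in $U$ now draws its key
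privately and announces it in a prefix, one sender after another.

To announce a bit $b$, the senders use the states from the definition of audibility
independently in $\lceil\sqrt n\rceil$ groups. The receiver applies a fixed
informationally complete measurement to each group. The images of $\mathcal O_0$ and
$\mathcal O_1$ under this measurement have positive distance, and the receiver chooses
the one nearest to the empirical distribution.

Conditioned on earlier outcomes, the next output is an element of $\mathcal O_b$ with
the true $s$ and some conditional jammer state. For fixed $s$ these elements form a
convex set. By Azuma's inequality the decision is therefore wrong with probability
$2^{-\Omega(\sqrt n)}$, uniformly in $s$ and in the jammer's state. All keys are thus
conveyed in $o(n)$ uses with vanishing error.

The receiver decodes the main block with the announced keys. The test that the keys
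are correct acts on the prefix. The test that decoding with the true keys succeeds
acts on the main block and the references. These tests commute, so the total error is
at most the sum of their errors. The second error depends only on the jammer's
marginal on the main block, which does not depend on the keys. Both errors vanish.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pent}]
The inequalities \eqref{eq:rect} imply \eqref{eq:pent}. By the theorem of \cite{BJS}, it
is enough to show that every pair satisfying \eqref{eq:pent} is achievable. Refining
$X$ so that all $V(x)$ become pure does not decrease any of the three bounds.

Take $X_1=X$ and $B_2=B$, let $B_1$ and $X_2$ be trivial, and put
$Q_1=R_2=E_1=E_2=0$. At the rates multiplied by $l$ we have $d_1=0$, and $d_2=0$
because $lQ\le I_c(B\rangle C^lX)\le S(B)$. The nontrivial inequalities in
\eqref{eq:poly} are then those of \eqref{eq:pent}. The first arises for
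$1\in\alpha,\ 2\notin\beta$, the second for $1\notin\alpha,\ 2\in\beta$, and the third
for $1\in\alpha,\ 2\in\beta$. Proposition \ref{prop:inner} gives deterministic codes.
\end{proof}

\subsection{Outer bounds to the capacity regions}\label{sec:outer}

Since $d_\alpha=\max_{\gamma\subset\alpha}(Q_\gamma+E_\gamma-h_\gamma)$, the system
\eqref{eq:poly} is equivalent to
\begin{equation}\label{eq:lin}
 R_\alpha+Q_\beta+Q_\gamma-E_{\beta\setminus\gamma}\le f(\alpha,\beta)+h_\gamma
 \qquad(\gamma\subset\alpha\subset\beta).
\end{equation}

\begin{proposition}\label{prop:outer}
The encoders of an ET or EG code of blocklength $n$ determine an ensemble of level $n$
with the following property. If $\EE e_\kappa(\cN,t)\le\epsilon\le1$ for a block channel
$\cN$, labels $t$ and some decoder, then for all $\gamma\subset\alpha\subset\beta$,
\[
 f(\alpha,\beta)+h_\gamma\ge(1-4\sqrt\epsilon)\log(M_\alpha K_\beta)
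 +\log K_\gamma-\log L_{\beta\setminus\gamma}-4 .
\]
\end{proposition}

\begin{proof}
A state $\sum_u\lambda_u\proj u$ in dimension $D$ is the uniform mixture of the unit
vectors $\sum_u\sqrt{\lambda_u}\,e^{2\pi\mathrm iuj/D}\ket u$, $j\in[D]$. Decompose each
$\rho_i^{m_i,t_i,\kappa_i}$ in this way. Put $B_i:=F_i'G_i'$ and
$X_i:=(\kappa_i,m_i,j_i)$, with $m_i$ and $j_i$ uniform. The distribution of $X_i$ does
not depend on $t_i$, so this is an ensemble.

Let $\chi:=\beta\setminus\gamma$. The systems $X_iB_i$ are independent across senders.
Expanding into entropies gives
\begin{align}
 f(\alpha,\beta)+h_\gamma
 &=I(X_\alpha B_\gamma;CB_{\beta^c}X_{\alpha^c})+I_c(B_\chi\rangle CB_{\chi^c}X)
 \label{eq:form1}\\
 &=I(X_\alpha B_\beta;CB_{\beta^c}|X_{\alpha^c})-S(B_\chi|X).\label{eq:form2}
\end{align}
By data processing, neither term in \eqref{eq:form1} increases when every $X_i$ is
replaced by $\bar X_i:=(\kappa_i,m_i)$. The equality of \eqref{eq:form1} and
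\eqref{eq:form2} uses only independence, so it still holds after this replacement.
Hence
\[
 f(\alpha,\beta)+h_\gamma\ge
 I(\bar X_\alpha B_\beta;CB_{\beta^c}|\bar X_{\alpha^c})-\log(K_\chi L_\chi).
\]
The system $G'_\beta$ is independent of $(\kappa,m,F'_\beta)$. The chain rule and data
processing through the decoder yield
\[
 I(\bar X_\alpha B_\beta;CB_{\beta^c}|\bar X_{\alpha^c})
 \ge I(m_\alpha F'_\beta;CG'|\kappa\,m_{\alpha^c})
 \ge I(m_\alpha F'_\beta;\hat m\hat F|\kappa\,m_{\alpha^c}).
\]
The final state on $\kappa\,m\,F'\hat m\hat F$ is within $2\sqrt\epsilon$ in trace norm
of the ideal one, by the Fuchs--van de Graaf and Jensen inequalities. On the ideal
state the last quantity equals $\log M_\alpha+2\log K_\beta$. It is a difference of two
conditional entropies of $m_\alpha F'_\beta$. By Lemma \ref{lem:std}(d), it deviates from
the ideal value by at most $4\sqrt\epsilon\log(M_\alpha K_\beta)+4$. The claim follows.
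\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(R,Q,E)$ be achievable. We also allow a decoder that depends on $s$, and EG codes
if $E=0$. Take a code for $\epsilon\le1/64$ and $\delta>0$, with $n\delta\ge8$. Put
\[
 R_i':=(1-4\sqrt\epsilon)(R_i-2\delta)^+,\quad
 Q_i':=(1-4\sqrt\epsilon)(Q_i-2\delta)^+,\quad E_i':=E_i+\delta .
\]
We claim that $n(R',Q',E')$ satisfies \eqref{eq:lin} for the ensemble of Proposition
\ref{prop:outer} and all $s,\sigma$. Compare the two bounds term by term. If
$\beta\ne\gamma$, or if $R'_\alpha+Q'_\beta>0$, one of the terms has slack at least
$n\delta/2\ge4$, which absorbs the constant. In the remaining case the left-hand side
of \eqref{eq:lin} is zero, and the right-hand side is a mutual information by
\eqref{eq:form1}.

Letting $\epsilon,\delta\to0$ shows that $(R,Q,E)$ lies in the closure in
\eqref{eq:main}. Together with Proposition \ref{prop:inner}, this proves
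\eqref{eq:main} and items 1 and 2. Item 3 follows because an ET code without
entanglement is an EG code.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:keyless}, converse part]
Suppose that $R_i+Q_i>0$. Take a deterministic code with $M_iK_i\ge2$ and error
$\epsilon<1/6$. Measure $F_i'$ and $\hat F_i$ in the standard basis. The pair formed by
$m_i$ and the outcome on $F_i'$ is uniformly distributed, and the receiver finds it
with error at most $\epsilon$.

Split its values into two parts, each containing at least a third of them. Let
$\rho_i^{b,t_i}$ be the input of sender $i$ conditioned on part $b$, and let the other
senders use their average inputs. One measurement then identifies $b$ with error at
most $3\epsilon<1/2$, for all $b$, $s$ and $\sigma$. Hence sender $i$ is audible.

Finally, given any deterministic code, replace each sender $j\notin U$ by its average
input $\rho_j^{t_j}$ and discard its decoded registers. This does not increase the
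error. Proposition \ref{prop:outer} holds for arbitrary block channels, so the
preceding proof applies to the senders in $U$ and gives the stated region.
\end{proof}

\section{Conclusion and Discussion}

We have characterized the rates at which any number of senders can transmit bits and
qubits over an uncertain finite-dimensional QMAC, with limited entanglement, partial
state information and a quantum jammer. One random code gives all the inner bounds.
Its analysis distinguishes three cases for each sender: the two code indices differ,
they agree and the code matrix fluctuates, or they agree and the matrix is averaged
out. These cases produce the inequalities \eqref{eq:poly}.

Some limitations remain. The general formulas and the condition of audibility are
multi-letter. Theorem \ref{thm:keyless} does not cover keyless codes with entanglement.
All results concern vanishing average error. Compound channels need not obey a strong
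converse for this criterion, and we have not determined the region at a fixed positive
error.

\appendix
\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:typ}
Let $p$ be a distribution on a finite set, and let $\rho^y$ be states in dimension at
most $D$. Draw $y^n$ from $p^{\otimes n}$. Then draw an eigenvector of
$\bigotimes_j\rho^{y_j}$ with probability equal to its eigenvalue $\lambda$. For $\eta>0$,
\[
 \Pr\Big(\Big|-\tfrac1n\log\lambda-\sum_yp(y)S(\rho^y)\Big|>\eta\Big)\le2\cdot2^{-cn},
\]
where $c>0$ depends only on $D$ and $\eta$.
\end{lemma}

\begin{proof}
The variable $-\log\lambda$ is a sum of $n$ independent copies of a variable $\xi\ge0$
with $\EE\xi=\sum_yp(y)S(\rho^y)$ and $\EE2^\xi\le D$. So $\EE\,\xi^22^{\xi/2}$ is bounded
in terms of $D$. Taylor's formula gives $\log\EE2^{u\xi}\le u\EE\xi+C(D)u^2$ for
$|u|\le1/2$. Now apply the Chernoff bound.
\end{proof}

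\begin{lemma}[Auerbach's argument]\label{lem:span}
A bounded set which spans a real vector space of dimension $r<\infty$ contains $r$
elements such that every element of the set is a linear combination of them with
coefficients in $[-2,2]$.
\end{lemma}

\begin{proof}
Choose $r$ elements whose determinant has at least half the supremal absolute value,
and use Cramer's rule.
\end{proof}

\begin{lemma}\label{lem:std}
The following results are standard.
\begin{enumerate}
\item[(a)] (Uhlmann; Powers--St\o rmer.) Positive operators $\zeta,\xi$ satisfy
$\|\sqrt\zeta-\sqrt\xi\|_2^2\le\|\zeta-\xi\|_1$. If $\Omega$ and $\Xi$ purify them, and
the purifying system of $\Xi$ is at least as large as that of $\Omega$, then some
isometry $V$ between these systems satisfies $\|V\Omega-\Xi\|^2\le\|\zeta-\xi\|_1$.
\item[(b)] (\cite{CKR}.) There is a probability measure on $\cS(\cH)$ such that every
permutation invariant state on $\cH^{\otimes n}$ is at most
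$(n+1)^{(\dim\cH)^2}\int\tau^{\otimes n}\,d\tau$.
\item[(c)] (\cite[Theorem 5.1.1]{Tr}.) Independent, identically distributed operators
$0\le O_u\le1$ in dimension $D$ satisfy
$\EE\|\frac1q\sum_{u=1}^qO_u\|_\infty\le(e-1)\|\EE O_1\|_\infty+(\ln D)/q$.
\item[(d)] (\cite{Wi16}.) If $\|\rho_{AB}-\sigma_{AB}\|_1\le2\epsilon\le2$, then
$|S(A|B)_\rho-S(A|B)_\sigma|\le2\epsilon\log\dim\cH_A+2$.
\end{enumerate}
\end{lemma}

\section{A class with single-letter capacity regions}\label{app:ex}

We work in the setting of Corollary \ref{cor:pent}. Let $w_s(y|a)$, $s\in S$, be any
family of classical channels from a finite alphabet to $\mathbb Z_d$. Put
$D:=\sum_be^{2\pi\mathrm ib/d}\proj b$ and
\[
 \cM_s(\rho_1\otimes\rho_2):=\sum_{a,y}\bra a\rho_1\ket a\,w_s(y|a)\,D^y\rho_2D^{-y}.
\]
The first sender can communicate only by modulating the phase of the second sender's
signal. We write $I(p,w)$ and $H(w|p)$ for the mutual information and the conditional
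output entropy of $w$ with input distribution $p$.

\begin{proposition}
For this family,
\[
 CQ(\fM)=\bigcup_p\Big\{(R,Q)\in[0,\infty)^2:\ R\le\inf_sI(p,w_s),\ \
 R+Q\le\log d-\sup_sH(w_s|p)\Big\}.
\]
\end{proposition}

\begin{proof}
Take $l=1$, $V(a)=\proj a$ and $\psi=\Phi$. The states $D^y\Phi D^{-y}$ are orthogonal.
Hence $I(X;BC)=I(p,w_s)$, $I(X;C)=0$ and $I_c(B\rangle CX)=\log d-H(w_s|p)$. Corollary
\ref{cor:pent} gives achievability.

The stated set is closed, because its bounds are continuous in $p$. So it remains to
show that it contains every pair satisfying \eqref{eq:rect}. The channel measures the
first input and obtains a word $A^l$, whose distribution does not depend on $s$. By data
processing we may replace $X$ by $A^l$. Let $p_u$ be the distribution of the $u$-th
letter, $\bar p$ their average, and $Y^l$ the word of phases. Then
\[
 lR\le I(A^l;Y^l)\le l\,I(\bar p,w_s).
\]

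Given $a$, a Stinespring isometry maps $\ket b$ to
$\ket b\otimes\sum_y\sqrt{w_s(y|a)}\,e^{2\pi\mathrm iby/d}\ket y_Z$. Let $W^l$ be a word
distributed as the diagonal of the second input, independently of $A^l$. The
environment has the same state as if $\ket{W^l}$ had been sent, and it is then pure
given $A^lW^l$. The output has the same diagonal as the second input, so
$S(C^l)\le S(W^l)$. Consequently
\[
 l(R+Q)\le S(C^l)-S(Z^l|A^l)\le S(W^l|Z^lA^l)\le\sum_uS(W_u|Z_uA_u).
\]
The $u$-th term is concave in the distribution of $W_u$ and invariant under its cyclic
shifts. It is therefore largest for the uniform distribution, where it equals
$\log d-H(w_s|p_u)$. Summing over $u$ gives $R+Q\le\log d-H(w_s|\bar p)$.
\end{proof}

Two members of this class show what the pentagons gain. Both consist of a single
channel. As above we take $X=A^l$ in \eqref{eq:rect}. If $\rho$ is the input of the
second sender, then $lQ\le S(\rho)$.

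\emph{No finite level suffices.} Let $d=3$ and $y=a\in\{0,1\}$. The point
$(1,\log\frac32)$ is achievable. If it satisfied \eqref{eq:rect} at level $l$, then
$I(A^l;C^l)=l$, so the $2^l$ output states would have orthogonal supports. They all have
the rank of $\rho$. Hence $S(\rho)\le\log\lfloor(3/2)^l\rfloor<l\log\frac32$, a
contradiction.

\emph{The gap at a fixed level is unbounded.} Let $d\ge4$ and $a\in\mathbb Z_d$, and let a
fair coin decide whether $y=a$ or $y=0$. For uniform $p$ we have
$I(p,w)\ge\frac12\log d-1$ and $H(w|p)\le1$. So the point
$(\frac12\log d-1,\frac12\log d)$ is achievable.

At level $l$, reveal the coins to the receiver. If $j<l$ of them select $y=a$, the
mutual information is at most $j\log d$. If all of them do, it is at most
$l\log d-S(\rho)$. Averaging gives
\[
 R+2^{-l}Q\le\tfrac12\log d .
\]
This inequality holds on the closed convex hull of all rectangles of level at most $l$.
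The achievable point violates it by $2^{-l-1}\log d-1$, which is unbounded in $d$.

\begin{thebibliography}{99}\small
\bibitem{Ah73} R. Ahlswede, Multi-way communication channels, Proc. 2nd Int. Symp.
Information Theory, 23--52 (1973).
\bibitem{Ah78} R. Ahlswede, Elimination of correlation in random codes for arbitrarily
varying channels, Z. Wahrsch. Verw. Gebiete 44, 159--175 (1978).
\bibitem{Bel} P. Belzig, Fully quantum arbitrarily varying channel coding for
entanglement-assisted communication, arXiv:2404.08200.
\bibitem{BBN} I. Bjelakovi\'c, H. Boche, J. N\"otzel, Entanglement transmission and
generation under channel uncertainty: universal quantum channel coding, Commun. Math.
Phys. 292, 55--97 (2009).
\bibitem{BDNW} H. Boche, C. Deppe, J. N\"otzel, A. Winter, Fully quantum arbitrarily
varying channels: random coding capacity and capacity dichotomy, arXiv:1801.04572.
\bibitem{BJS} H. Boche, G. Jan\ss en, S. Saeedinaeeni, Universal random codes: capacity
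regions of the compound quantum multiple-access channel with one classical and one
quantum sender, Quantum Inf. Process. 18, 246 (2019); arXiv:1801.03692.
\bibitem{BJS2} H. Boche, G. Jan\ss en, S. Saeedinaeeni, Simultaneous transmission of
classical and quantum information under channel uncertainty and jamming attacks,
arXiv:1810.10406.
\bibitem{CGB} H.-C. Cheng, L. Gao, M. Berta, Quantum broadcast channel simulation via
multipartite convex splitting, arXiv:2304.12056.
\bibitem{CKR} M. Christandl, R. K\"onig, R. Renner, Postselection technique for quantum
channels with applications to quantum cryptography, Phys. Rev. Lett. 102, 020504 (2009).
\bibitem{Col} B. Collins, The failure of simultaneous quantum typicality,
arXiv:2609.25726.
\bibitem{CW} P. Colomer, A. Winter, Decoupling by local random unitaries without
simultaneous smoothing, and applications to multi-user quantum information tasks,
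arXiv:2304.12114.
\bibitem{DWH} A. Dasgupta, N. A. Warsi, M. Hayashi, Universal tester for multiple
independence testing and classical-quantum arbitrarily varying multiple access channel,
arXiv:2409.05619.
\bibitem{HC} M. Hayashi, N. Cai, Universal classical-quantum superposition coding and
universal classical-quantum multiple access channel coding, arXiv:2011.00410.
\bibitem{HSW} P. Hayden, P. W. Shor, A. Winter, Random quantum codes from Gaussian
ensembles and an uncertainty relation, Open Syst. Inf. Dyn. 15, 71--89 (2008).
\bibitem{HW} M.-H. Hsieh, M. M. Wilde, Entanglement-assisted communication of classical
and quantum information, IEEE Trans. Inf. Theory 56, 4682--4704 (2010).
\bibitem{Jahn} J.-H. Jahn, Coding of arbitrarily varying multiuser channels, IEEE Trans.
Inf. Theory 27, 212--226 (1981).
\bibitem{Liao} H. Liao, Multiple access channels, Ph.D. thesis, University of Hawaii
(1972).
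\bibitem{RGL} J. Rizzo, F. Girardi, L. Lami, J. Eisert, L. Leone, Universal quantum
coding, arXiv:2609.38038.
\bibitem{Tr} J. A. Tropp, An introduction to matrix concentration inequalities, Found.
Trends Mach. Learn. 8, 1--230 (2015).
\bibitem{WBBJ} M. Wiese, H. Boche, I. Bjelakovi\'c, V. Jungnickel, The compound multiple
access channel with partially cooperating encoders, arXiv:1005.0291.
\bibitem{Wi01} A. Winter, The capacity of the quantum multiple-access channel, IEEE
Trans. Inf. Theory 47, 3059--3065 (2001).
\bibitem{Wi16} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun.
Math. Phys. 347, 291--313 (2016).
\bibitem{YHD} J. Yard, P. Hayden, I. Devetak, Capacity theorems for quantum
multiple-access channels: classical-quantum and quantum-quantum capacity regions, IEEE
Trans. Inf. Theory 54, 3091--3113 (2008); see also arXiv:cs/0508031.
\end{thebibliography}
\end{document}
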